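# A learning algorithm for multichain Markov decision processes with unknown transition matrices: necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes (MDPs) with $N$ states and $K$ actions whose transition matrices are only known to lie in a given class. No communication assumption is made, so a single action may lower the attainable average reward for ever. We determine exactly which classes admit an adaptively optimal policy, and which admit an asymptotic sequence of nearly optimal adaptive policies. One learning algorithm covers all of them. Whenever an adaptively optimal policy exists, the algorithm attains regret $O(\omega(T)\log T)$ for any prescribed $\omega(T)\to\infty$, and in general $\omega$ cannot be removed. Existence is decided by the subclasses with at most $(N-1)(K-1)+1$ members, and this number is sharp. For asymptotic sequences, the corresponding statements hold for every $\sigma$-compact class.

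**Key words:** Adaptive policy, multichain Markov decision processes, average reward, irreversible actions, learning algorithm, regret.

## 1 Introduction and notation

Adaptive control under the average reward criterion is usually studied under an assumption that makes every mistake reversible. Kurano [13] treated positive transition matrices. Iki, Horiguchi, Yasuda and Kurano [10, Theorem 3.2] constructed an asymptotic sequence of nearly optimal adaptive policies for the communicating class, and in [11] they added transient states. For communicating and weakly communicating MDPs, exactly optimal policies with regret bounds are now known (cf. [2, 8, 12]). These include nearly minimax bounds [4, 21] and, in the communicating case, the optimal coefficient of $\log T$ [3].

Less is known when mistakes are permanent. Ryabko and Hutter [16] studied which classes of environments can be learned, and gave sufficient conditions of recoverability type. Hu and Wei [9] treated a parametric bandit problem with irreversible moves. The closest work is on multiple-environment MDPs [5, 15, 20]. It decides, for a *finite* class, whether a reachability or parity objective can be met with probability one, or with probability arbitrarily close to one.

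In this paper we extend the theorem of [10] to every class for which its conclusion is true, and we do the same for exact optimality. The classes may be infinite and need not be measurable. From [5, 15, 20] we take two ways of learning: excluding a model by an impossible transition, and sampling inside an end component. Those papers recurse over subsets of the finite class. Our recursion is over the state-action pairs in use, so its depth is at most $NK$ for any class. When optimality is required from all initial states, as in [10], it reduces to a single obstruction, which we call a trap. The gain is in the range of classes: on the communicating class itself, our regret bound is weaker than those of [3, 12] by the factor $\omega$.

Let $S$ and $A$ be the state and action spaces, with $N\ge2$ and $K\ge2$ elements. The known reward function $r$ on $S\times A$ is normalized to take values in $[0,1]$. Let $\mathbb Q$ be the set of all transition laws $q=(q(j|z))$, where $z=(i,a)\in S\times A$ is called a *pair* and $j\in S$. A *class* is any subset of $\mathbb Q$.

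We write $X_t$, $\Delta_t$ and $Z_t=(X_t,\Delta_t)$ for the state, action and pair at time $t\ge0$. Policies may be randomized and history dependent. A stationary policy is a map $f:S\to A$. The average reward, the value and the regret are

$$\psi(i,q|\pi)=\liminf_{T\to\infty}\frac1T E_\pi\Big(\sum_{t<T}r(Z_t)\,\Big|\,X_0=i,q\Big),\qquad \psi(i,q)=\sup_\pi\psi(i,q|\pi),$$

$$R_T(i,q|\pi)=T\psi(i,q)-E_\pi\Big(\sum_{t<T}r(Z_t)\,\Big|\,X_0=i,q\Big).$$

A policy $\pi$ is *adaptively optimal for $\mathcal D$ from $i$* if $\psi(i,q|\pi)=\psi(i,q)$ for all $q\in\mathcal D$. Policies $\pi^n$ form an *asymptotic sequence for $\mathcal D$ from $i$* if $\psi(i,q|\pi^n)\to\psi(i,q)$ for all $q\in\mathcal D$. When "from $i$" is omitted, the property is required for every $i$, and these are the two notions of [10]. Since $X_0$ is observed, the initial states can be treated separately.

We call $q$ *communicating* if every state can be reached from every other one under some policy. The following facts are standard.

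**Lemma 1.1** ([14, 17]).

*(i) Some stationary policy is optimal from all states, and $\psi(i,q)=\max_a\sum_j q(j|i,a)\psi(j,q)$.*

*(ii) For stationary $f$, the expected $T$-step reward from $i$ differs from $T\psi(i,q|f)$ by a quantity bounded in $T$. Moreover, $\psi(i,q|f)$ is continuous in $q$ as long as the set of positive entries of $q$ is fixed.*

*(iii) If $q$ is communicating, then $\psi(\cdot,q)$ is a constant $g$, and some $h:S\to\mathbb R$ satisfies $r(i,a)+\sum_j q(j|i,a)h(j)\le g+h(i)$ for all $i,a$.*

Section 2 introduces the criteria and proves their necessity. Section 3 gives the algorithm and the main theorems. The examples in Section 4 show that the results are sharp.

## 2 Viable classes and traps

For $z=(i,a)$ put
$$d(z,q)=\psi(i,q)-\sum_j q(j|z)\psi(j,q)\ge0 .$$
The pair $z$ is *safe* for $q$ if $d(z,q)=0$, and *unsafe* otherwise.

For $B\subset S\times A$, let $S(B)$ be the set of states occurring in $B$, and let $\partial B=(S(B)\times A)\setminus B$. A nonempty $B$ is an *end component* of $q$ (cf. [1]) if its pairs lead only into $S(B)$ and the MDP restricted to $B$ is communicating. Let $\psi(B,q)$ be the value of the restricted MDP.

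The function $\psi(\cdot,q)$ is constant on $S(B)$. Indeed, since $d\ge0$, its minimum over $S(B)$ is also attained at all $B$-successors of a minimizing state. Put
$$\delta(B,q)=\psi(i,q)-\psi(B,q)\ge0\qquad(i\in S(B)),$$
and call $B$ *deficient* if $\delta(B,q)>0$. In that case $\partial B\ne\emptyset$, and every end component contained in $B$ is deficient too.

Let $\kappa(q)\in(0,1]$ be the least positive number among all $q(j|z)$, $d(z,q)$ and $\delta(B,q)$. Let $\Phi_q$ be the event that an unsafe pair for $q$ is used, or that $Z_t$ eventually stays in one deficient end component of $q$. We call it *failure*. The first lemma is a quantitative form of the principle that an optimal policy must be thrifty and equalizing [7].

**Lemma 2.1.** *For all $i,q,\pi$,*
$$\psi(i,q)-\psi(i,q|\pi)\ge\kappa(q)\,P_\pi(\Phi_q\,|\,X_0=i,q).$$

*Proof.* See Appendix. ∎

The following sets describe the models that remain plausible after the pairs in $B$ have been sampled under $q$:

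$$\mathcal V_\varepsilon(q,B)=\{p\in\mathbb Q:\ p(j|z)\ge(1-\varepsilon)q(j|z)\text{ for all }z\in B,\ j\in S\}\qquad(0\le\varepsilon<1),$$

$$\mathcal V_1(q,B)=\{p\in\mathbb Q:\ p(j|z)>0\text{ whenever }z\in B\text{ and }q(j|z)>0\}.$$

They increase with $\varepsilon$. The set $\mathcal V_0(q,B)$ consists of the models that agree with $q$ on $B$.

Let $Y\subset S\times A$. An end component $B$ of $q$ is *terminal in $Y$* if $B=Y\cap(S(B)\times A)$. Such components are the recurrent classes inside $S(Y)$ of the chain that chooses uniformly among the actions offered by $Y$ and is stopped on leaving $S(Y)$.

**Definition 2.1.** Fix $\varepsilon\in[0,1]$. By downward induction on $|Y|$, we call $Y$ *$\varepsilon$-viable for a class $\mathcal C$* if the following conditions hold.

- **(V1)** Every pair of $Y$ is safe for every $q\in\mathcal C$.
- **(V2)** For every $z\in Y$ and $j\notin S(Y)$, there is $a\in A$ such that $Y\cup\{(j,a)\}$ is $\varepsilon$-viable for $\{p\in\mathcal C:p(j|z)>0\}$.
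- **(V3)** For every $q\in\mathcal C$ and every deficient end component $B$ of $q$ that is terminal in $Y$, there is $z\in\partial B$ such that $Y\cup\{z\}$ is $\varepsilon$-viable for $\mathcal C\cap\mathcal V_\varepsilon(q,B)$.

*Local viability* is defined by the same recursion, except that in each instance of (V3) a number $\varepsilon\in(0,1)$ may be chosen together with $z$. In any of these senses, $\mathcal C$ is *viable from $i$* if $\{(i,a)\}$ is viable for $\mathcal C$ for some $a$.

Both (V2) and (V3) refer to strictly larger sets, so the definition is not circular. Downward induction shows that viability passes to subclasses. It also gives, for $0<\varepsilon'\le\varepsilon\le1$,
$$\varepsilon\text{-viable}\ \Rightarrow\ \varepsilon'\text{-viable}\ \Rightarrow\ \text{locally viable}\ \Rightarrow\ 0\text{-viable}.$$
We use these monotonicity properties without further comment.

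The next lemma is the key to necessity. Its tolerance
$$\eta(q)=\kappa(q)\Big(\frac{\kappa(q)}{4NK}\Big)^{NK+1}$$
depends on the model but not on the class.

**Lemma 2.2.** *Suppose that one policy $\pi$ satisfies $\psi(i,q)-\psi(i,q|\pi)\le\eta(q)$ for all $q\in\mathcal C$. Then $\mathcal C$ is locally viable from $i$. If $\pi$ is adaptively optimal for $\mathcal C$ from $i$, then $\mathcal C$ is $1$-viable from $i$.*

*Proof.* See Appendix. ∎

Put $\mathbb Q_m=\{q:\kappa(q)\ge1/m\}$. These sets increase to $\mathbb Q$.

**Lemma 2.3.** *Each $\mathbb Q_m$ is compact. If a compact class $\mathcal C\subset\mathbb Q_m$ is $0$-viable from $i$, then it is $\varepsilon$-viable from $i$ for some $\varepsilon\in(0,1)$.*

*Proof.* See Appendix. ∎

**Definition 2.2.** An *$\varepsilon$-trap* of $\mathcal D$ is either of the following.

- **(T1)** A state at which each action is unsafe for some member of $\mathcal D$.
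- **(T2)** A model $q\in\mathcal D$ with a deficient end component $B$ such that each $z\in\partial B$ is unsafe for some member of $\mathcal D\cap\mathcal V_\varepsilon(q,B)$.

A *local trap* is one that is an $\varepsilon$-trap for every $\varepsilon>0$.

In (T2), staying in $B$ is wrong for $q$, while every alternative does permanent damage in some model that resembles $q$ on $B$.

**Theorem 2.1.** *Let $\mathcal D\subset\mathbb Q$ and $\varepsilon\in[0,1]$.*

*(i) $\mathcal D$ is $\varepsilon$-viable from every state if and only if it has no $\varepsilon$-trap. It is locally viable from every state if and only if it has no local trap.*

*(ii) If $\mathcal D$ has an $\varepsilon$-trap, then so does a subclass with at most $(N-1)(K-1)+1$ members.*

*(iii) If $\mathcal D$ is not $\varepsilon$-viable from a given state, then the same is true of a subclass with at most $K\cdot(NK)!$ members.*

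*Proof.* See Appendix. ∎

## 3 Learning algorithms and analysis

The algorithm enlarges a set of permitted pairs as evidence accumulates, an idea familiar from safe exploration (cf. [18]). It alternates exploration and exploitation phases of prescribed lengths (cf. [19]). These lengths are governed by a function $\omega$, which may grow arbitrarily slowly.

**Condition A.** The function $\omega:[1,\infty)\to[1,\infty)$ is nondecreasing, tends to infinity, and satisfies $\omega(t)\le\sqrt t$.

The input is an integer $n\ge2$ and a class $\mathcal C^0$ that is viable from the initial state $i$. Here "viable" has one fixed sense: $\varepsilon$-viable for a given $\varepsilon\in(0,1]$, or locally viable. Put $t_k=n^{2^k}$ for $k\ge0$, and for $k\ge1$ put
$$\beta_k=\omega(t_{k-1})^{-1/2},\qquad L_k=\big\lceil\omega(t_{k-1})\log(2N^2Kt_k)\big\rceil .$$

The algorithm maintains a class $\mathcal C$ and a set $Y$ that is viable for $\mathcal C$, and it uses only pairs of $Y$. Initially $\mathcal C=\mathcal C^0$ and $Y$ is a viable singleton $\{(i,a)\}$. Ties are broken in a fixed order.

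**Exit rule.** Whenever a pair $z$ leads to a state $j\notin S(Y)$, replace $\mathcal C$ at once by $\{p\in\mathcal C:p(j|z)>0\}$, and add to $Y$ the pair $(j,a)$ supplied by (V2).

Epoch $k=1,2,\dots$ consists of trials followed by an exploitation phase.

**Trial.** For $2L_k$ steps, choose uniformly among the actions offered by $Y$. In the last $L_k$ steps, let $M(z)$ count the uses of $z$, and let $M(z,j)$ count those that lead to $j$. Consider the inequalities
$$|M(z,j)-M(z)p(j|z)|\le\beta_kL_k\qquad\text{for all }z,j. \tag{1}$$
In the $1$-viable case, let $\mathcal R$ be the set of $p$ with $p(j|z)>0$ whenever $M(z,j)>0$. In the other cases, let $\mathcal R$ be the set of $p$ satisfying (1). If $Y\cup\{z\}$ is viable for $\mathcal C\cap\mathcal R$ for some $z\notin Y$, replace $(Y,\mathcal C)$ by $(Y\cup\{z\},\mathcal C\cap\mathcal R)$.

Trials are repeated until one of them leaves $Y$ unchanged. An epoch therefore contains at most $NK$ trials.

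**Exploitation.** From the last trial form $\hat B=\{z:M(z)>0\}$ and $\hat q(j|z)=M(z,j)/M(z)$ for $z\in\hat B$. If $\hat B$ is an end component of $\hat q$, let $\hat f$ be a stationary policy that is optimal from all states of the restricted MDP $(\hat B,\hat q)$. For $t_k$ steps, follow $\hat f$ where it is defined, and use any action offered by $Y$ elsewhere.

Denote the resulting policy by $\tilde\pi$. There are finitely many histories of each length, so no measurability assumption on $\mathcal C^0$ is needed.

**Lemma 3.1.** *Assume Condition A and let $q\in\mathcal C^0$.*

*(i) In the $1$-viable case with $n=2$, we have $R_T(i,q|\tilde\pi)\le O(\omega(T)\log T)$.*

*(ii) In the $\varepsilon$-viable case with $0<\varepsilon<1$, there is a constant $C(q)$, independent of $\mathcal C^0,\varepsilon,n$ and $\omega$, such that $\varepsilon^2\omega(n)\ge C(q)$ implies*
$$R_T(i,q|\tilde\pi)\le C(q)\,\omega(T)\log T+T/n\qquad(T\ge n).$$

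*(iii) In the locally viable case, $\psi(i,q|\tilde\pi)\ge\psi(i,q)-1/n$.*

*Proof.* See Appendix. ∎

We can now state the main results. The first concerns exact optimality.

**Theorem 3.1.** *For any $\mathcal D\subset\mathbb Q$ and $i\in S$, the following are equivalent.*

*(a) There is an adaptively optimal policy for $\mathcal D$ from $i$.*

*(b) $\mathcal D$ is $1$-viable from $i$.*

*(c) For each $\omega$ satisfying Condition A, one policy has $R_T(i,q|\pi)\le O(\omega(T)\log T)$ for every $q\in\mathcal D$. The implied constant may depend on $q$.*

*Proof.* Lemma 2.2 gives (a)⇒(b), and Lemma 3.1(i) gives (b)⇒(c). Finally, (c)⇒(a) because $\psi(i,q)-\psi(i,q|\pi)=\limsup_T R_T(i,q|\pi)/T$. ∎

The second identifies all classes for which the conclusion of [10, Theorem 3.2] holds.

**Theorem 3.2.** *(i) A class $\mathcal D\subset\mathbb Q$ has an asymptotic sequence from $i$ if and only if it is the union of an increasing sequence of classes that are locally viable from $i$.*

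*(ii) If $\mathcal D$ is $\sigma$-compact, this holds if and only if $\mathcal D$ is $0$-viable from $i$. In that case, for each $\omega$ satisfying Condition A, the sequence can be chosen so that every $q\in\mathcal D$ satisfies*
$$R_T(i,q|\pi^n)\le C(q)\,\omega(T)\log T+T/n\qquad\text{for all }T\ge n\ge n(q). \tag{2}$$

*Proof.* See Appendix. ∎

Taking $n=T$ in (2) gives regret $O(\omega(T)\log T)$ when the horizon is known. In the setting of [10], where all initial states are considered, the criteria become explicit.

**Theorem 3.3.** *Let $\mathcal D\subset\mathbb Q$ and $H=(N-1)(K-1)+1$.*

*(i) $\mathcal D$ has an adaptively optimal policy if and only if it has no $1$-trap. This holds if and only if every subclass with at most $H$ members has an adaptively optimal policy.*

*(ii) $\mathcal D$ has an asymptotic sequence if and only if it is the union of an increasing sequence of classes without local traps.*

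*(iii) A $\sigma$-compact $\mathcal D$ has an asymptotic sequence if and only if it has no $0$-trap. This holds if and only if every subclass with at most $H$ members has an asymptotic sequence.*

*For a single given initial state, the subclass tests in (i) and (iii) remain valid with $K\cdot(NK)!$ in place of $H$.*

*Proof.* Combine Theorem 2.1 with Theorems 3.1 and 3.2, noting that finite classes are compact. For (ii), intersect term by term the $N$ increasing sequences belonging to the initial states. ∎

If $\psi(\cdot,q)$ is constant, every pair is safe for $q$. The class of all such $q$ therefore has no trap. It contains the classes of [10, 11] and all weakly communicating models.

If $\mathcal D$ is semialgebraic, and both $\mathcal D$ and $r$ are given by rational data, then both existence questions are decidable. Indeed, $\mathcal D$ is $\sigma$-compact and the values $\psi$ are semialgebraic in $q$. Definition 2.1 then unfolds into a first-order sentence over the reals, to which Tarski's decision procedure applies. We make no claim of computational efficiency.

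## 4 Examples

**Example 4.1 (the criteria differ).** Let $S=\{1,2,3,4\}$ and $A=\{1,2\}$. The rewards in the four states are $\frac12,\frac12,0,1$, and states 3 and 4 are absorbing. In states 1 and 2, action 1 leads to state 1 with probability $x$ and to state 2 otherwise. Action 2 leads to state 3 in the model $q^{x,-}$ and to state 4 in the model $q^{x,+}$. For nonempty $I_-,I_+\subset(0,1)$, let
$$\mathcal D=\{q^{x,-}:x\in I_-\}\cup\{q^{x,+}:x\in I_+\}.$$

Action 1 is always safe. The only deficient end component is $B=\{(1,1),(2,1)\}$, in the models $q^{x,+}$. Both pairs of $\partial B$ are unsafe exactly in the models $q^{x,-}$. It follows that:

- there is always a $1$-trap;
- there is a local trap exactly when $I_+\cap\overline{I_-}\ne\emptyset$;
- there is a $0$-trap exactly when $I_+\cap I_-\ne\emptyset$.

Thus no adaptively optimal policy exists. By Theorem 3.3(ii), an asymptotic sequence exists if and only if some $F_\sigma$ set contains $I_-$ and misses $I_+$. To see this, take the union of the closures of the successive pieces of $I_-$. Conversely, cut $I_-$ by an increasing sequence of closed sets that miss $I_+$. The condition is a one-sided relative of the criterion of Dembo and Peres [6] for hypothesis testing.

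For $I_-=(0,\frac12]$ and $I_+=(\frac12,1)$, every single policy has $\limsup R_T/T>0$ for some model when started in state 1. With a known horizon, (2) gives regret $O(\omega(T)\log T)$ for all models.

If $I_-$ consists of the rationals in $(0,1)$ and $I_+$ of the irrationals, an asymptotic sequence exists. If the two sets are exchanged, Baire's theorem shows that none exists, although there is no $0$-trap. Hence $\sigma$-compactness cannot be dropped from Theorems 3.2(ii) and 3.3(iii).

**Example 4.2 (the number $H$ is sharp).** Let $N\ge3$. The reward is 1 in state 1 and 0 elsewhere, and state $N$ is absorbing. In every model, action 1 moves along the cycle $1\to2\to\dots\to N-1\to1$. Let $B=\{(i,1):i<N\}$.

In the model $q$, the pairs of $\partial B$ leave the state unchanged. In the model $p^z$, where $z\in\partial B$, the pair $z$ leads to $N$ and the other pairs of $\partial B$ move along the cycle. These $H$ models have the $0$-trap $(q,B)$, so they admit no asymptotic sequence.

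Every proper subclass has an adaptively optimal policy. If $q$ is absent, always use action 1. If $p^z$ is absent, move to the state of $z$ and try $z$ once. The outcome tells whether the model is $q$. If it is, go to state 1 and stay there, and otherwise use action 1.

For $N=2$ we have $H=K$. Keep the same rewards, and take the $K$ models in which one action leads from state 1 to the absorbing state 2 while the others stay in state 1.

**Example 4.3 (one initial state needs larger subclasses).** Let $N\ge3$, let states $N-1$ and $N$ be absorbing, and give reward 1 only in state $N-1$. For $\sigma\in A^{N-2}$, define $q^\sigma$ as follows. In state $l\le N-2$, action $\sigma_l$ leads to $l+1$ if $l<N-2$, and to $N$ if $l=N-2$. All other actions lead to $N-1$.

For any policy started in state 1, the probabilities of reaching $N$ under the $K^{N-2}$ models sum to one. So no asymptotic sequence exists from state 1. If $q^\sigma$ is removed, playing $\sigma$ is optimal from state 1 for all remaining models. The last sentence of Theorem 3.3 therefore fails for any bound below $K^{N-2}$.

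**Example 4.4 (the factor $\omega$ is needed).** This is a standard change of measure; see [8] for a related obstruction. Let $N=K=2$, with $r(1,1)=\frac12$, $r(1,2)=0$ and $r(2,\cdot)=1$. State 2 is absorbing, and action 1 stays in state 1. In the model $q^x$, where $0\le x\le\frac12$, action 2 leads from state 1 to state 2 with probability $x$. All pairs are safe, so this compact class has no trap.

Suppose that $R_T(1,q^0|\pi)\le C\log T$. Under $q^0$, with probability at least $\frac12$, action 2 is used at most $4C\log T$ times before time $T$. Under $q^x$ with $x>0$, the process therefore stays in state 1 until time $T$ with probability at least $\frac12(1-x)^{4C\log T}$. Hence
$$R_T(1,q^x|\pi)\ge\tfrac14\,T^{1+4C\log(1-x)},$$
which is at least $\frac14\sqrt T$ for small $x$. So regret $O(\log T)$ for all models is impossible, even with a known horizon.

# Appendix

## Proof of Lemma 2.1

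Let $B_\infty$ be the set of pairs used infinitely often. By the conditional Borel–Cantelli lemma, every possible successor of such a pair is almost surely visited infinitely often. The path eventually uses only $B_\infty$ and keeps visiting all its states. So $B_\infty$ is almost surely an end component.

For an end component $B$, take $h$ from Lemma 1.1(iii) for the restricted MDP, and extend it by zero. Whenever $Z_t\in B$,
$$r(Z_t)\le\psi(B,q)+h(X_t)-\sum_j q(j|Z_t)h(j).$$
The sum over $t<T$ of the last two terms is a bounded telescoping sum plus a martingale with bounded increments. It is therefore $o(T)$ almost surely. There are finitely many $B$, so the upper limit of the average reward is at most $\psi(B_\infty,q)$ almost surely. By Fatou's lemma, $\psi(i,q|\pi)\le E\,\psi(B_\infty,q)$.

On the other hand, $E\,\psi(X_T,q)=\psi(i,q)-E\sum_{t<T}d(Z_t,q)$, and $\psi(X_T,q)$ is eventually equal to $\psi(B_\infty,q)+\delta(B_\infty,q)$. Letting $T\to\infty$ gives
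$$\psi(i,q)-\psi(i,q|\pi)\ge E\Big(\sum_{t\ge0}d(Z_t,q)+\delta(B_\infty,q)\Big).$$
The integrand is nonnegative, and on $\Phi_q$ it is at least $\kappa(q)$. ∎

## Proof of Lemma 2.2

Put $\theta(q)=\kappa(q)/(4NK)$. For $z=(j,a)$, a *$z$-policy* is a policy that is started at $j$ and has first action $a$. We prove the following claim by downward induction on $|Y|$.

*Suppose that for each $z\in Y$ there is a $z$-policy $\pi^z$ whose failure probability under each $q\in\mathcal C$ is at most*
$$b(q):=\theta(q)^{NK+1-|Y|}.$$
*Then $Y$ is locally viable for $\mathcal C$. If all these probabilities vanish, then $Y$ is $1$-viable for $\mathcal C$.*

To apply the induction hypothesis to $Y\cup\{z'\}$ and a subclass, it suffices to find a $z'$-policy that fails with probability at most $b(p)/\theta(p)$ for each $p$ in the subclass. For the second assertion this probability must be zero. Note also that if a tail of a path lies in $\Phi_p$, then so does the whole path.

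(V1) holds because $b(q)\le\frac14$, whereas an unsafe first pair makes failure certain.

For (V2), let $z\in Y$ and $j\notin S(Y)$. After the history $(z,j)$, the policy $\pi^z$ chooses some action $a$ with probability at least $1/K$. Its continuation after this choice is a $(j,a)$-policy. If $p\in\mathcal C$ and $p(j|z)>0$, the continuation fails under $p$ with probability at most $Kb(p)/\kappa(p)\le b(p)/\theta(p)$. In the second case this probability is zero.

For (V3), let $q\in\mathcal C$, and let $B$ be deficient for $q$ and terminal in $Y$. Choose $z\in B$, and write $P_p$ for the law of the process under $\pi^z$ and $p$. Staying in $B$ is a failure for $q$. Hence, with $P_q$-probability at least $\frac34$, some pair outside $B$ is used. The first such pair lies in $\partial B$, which is disjoint from $Y$. In particular no such $B$ exists when $Y=S\times A$, and this starts the induction.

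There are now $z'\in\partial B$ and $T<\infty$ such that the set $\Gamma$ of histories
$$\gamma=(z_0,\dots,z_{t-1},z'),\qquad 1\le t\le T,\quad z_0=z,\quad z_1,\dots,z_{t-1}\in B,$$
satisfies $P_q(\Gamma)\ge1/(2NK)$. These histories define disjoint events. Let $\varphi_p(\gamma)$ be the failure probability under $p$ of the $z'$-policy obtained by continuing $\pi^z$ from $\gamma$. Then
$$\sum_{\gamma\in\Gamma}P_p(\gamma)\varphi_p(\gamma)\le P_p(\Phi_p). \tag{3}$$

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^T\ge\frac12$. Then $P_p(\gamma)\ge\frac12P_q(\gamma)$ for all $\gamma\in\Gamma$ and $p\in\mathcal V_\varepsilon(q,B)$.

Let $\pi'$ draw $\gamma$ with probability $P_q(\gamma)/P_q(\Gamma)$ and then follow the corresponding continuation. This mixture is an ordinary $z'$-policy, because the transition probabilities cancel from the conditional law of each action given the observed history. By (3), its failure probability under $p\in\mathcal C\cap\mathcal V_\varepsilon(q,B)$ is
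$$\sum_{\gamma\in\Gamma}\frac{P_q(\gamma)}{P_q(\Gamma)}\varphi_p(\gamma)\le4NK\,b(p)\le\frac{b(p)}{\theta(p)} .$$

In the second case, take one $\gamma\in\Gamma$ with $P_q(\gamma)>0$. Every $p\in\mathcal C\cap\mathcal V_1(q,B)$ has $P_p(\gamma)>0$, so (3) gives $\varphi_p(\gamma)=0$. This proves (V3) and the claim.

By Lemma 2.1, the policy $\pi$ in the statement fails with probability at most $\theta(q)^{NK+1}$, and with probability zero if it is adaptively optimal. Condition on a first action $a$ of probability at least $1/K$. Since $K\theta(q)\le1$, the claim applies to $Y=\{(i,a)\}$. ∎

## Proof of Lemma 2.3

Let $q^l\in\mathbb Q_m$ converge to $q$. For large $l$, the models $q^l$ and $q$ have the same set of positive entries, and hence the same end components. By Lemma 1.1(i) and (ii), the numbers $d(z,q^l)$ and $\delta(B,q^l)$ converge to those of $q$. Thus $q\in\mathbb Q_m$, which proves compactness. Moreover, for large $l$ the model $q^l$ has the same safe pairs and the same deficient components as $q$.

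We prove the following claim by downward induction on $|Y|$. The lemma is the case of a constant sequence.

*Let $\mathcal C_2\supset\mathcal C_3\supset\cdots$ be compact subsets of $\mathbb Q_m$ with intersection $\mathcal C$, possibly empty. If $Y$ is $0$-viable for $\mathcal C$, then $Y$ is $(1/l)$-viable for $\mathcal C_l$ for all large $l$.*

If (V1) failed for infinitely many $l$, a limit point of the offending models would violate (V1) for $\mathcal C$.

For (V2), fix $z$ and $j$. The sets $\{p\in\mathcal C_l:p(j|z)>0\}$ are compact, because on $\mathbb Q_m$ the condition means $p(j|z)\ge1/m$. They decrease to $\{p\in\mathcal C:p(j|z)>0\}$, so the induction hypothesis applies.

Suppose that (V3) fails for infinitely many $l$. Along a subsequence it fails for one fixed $B$ and for models $q^l\in\mathcal C_l$ converging to some $q\in\mathcal C$. Then $B$ is deficient for $q$ and terminal in $Y$. So for some $z\in\partial B$, the set $Y\cup\{z\}$ is $0$-viable for
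$$\mathcal C\cap\mathcal V_0(q,B)=\bigcap_{u\ge2}\big(\mathcal C_u\cap\mathcal V_{1/u}(q,B)\big).$$
By induction, it is $(1/u)$-viable for $\mathcal C_u\cap\mathcal V_{1/u}(q,B)$ for some $u$.

For large $l$ in the subsequence, we have $l\ge u$ and $(1-1/l)q^l\ge(1-1/u)q$ entrywise. Hence $\mathcal C_l\cap\mathcal V_{1/l}(q^l,B)\subset\mathcal C_u\cap\mathcal V_{1/u}(q,B)$. So (V3) does hold for $(q^l,B)$, a contradiction. ∎

## Proof of Theorem 2.1

(i) Suppose that there is no trap. We show by downward induction on $|Y|$ that, for every $\mathcal C\subset\mathcal D$, condition (V1) alone implies viability. For (V2), add a pair at $j$ that is safe for all of $\mathcal D$. For (V3), add a pair of $\partial B$ that is safe for all of $\mathcal D\cap\mathcal V_\varepsilon(q,B)$, with a suitable $\varepsilon>0$ in the local case. Finally, every state has an action that is safe for all of $\mathcal D$, which gives a viable singleton.

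Conversely, suppose that $\mathcal D$ is viable from every state. Then (V1) excludes (T1). Suppose that $(q,B)$ is a trap of type (T2), and put $\mathcal C(\varepsilon)=\mathcal D\cap\mathcal V_\varepsilon(q,B)$. Choose a maximal nonempty $Y\subset S(B)\times A$ that is viable for $\mathcal C(\varepsilon)$. In the local case, maximize over all sets that are viable for some $\mathcal C(\varepsilon)$ with $\varepsilon>0$. By (V1) and the trap property, $Y\subset B$.

Suppose that $q(j|z)>0$ for some $z\in Y$ and $j\notin S(Y)$. Then $j\in S(B)$, and $p(j|z)>0$ for all $p\in\mathcal C(\varepsilon)$. So (V2) contradicts maximality.

Otherwise, under $q$ the pairs of $Y$ lead only into $S(Y)$, and some end component $B'$ of $q$ is terminal in $Y$. It is deficient because $B'\subset B$. By (V3), there is $z\in\partial B'$ such that $Y\cup\{z\}$ is viable for $\mathcal C(\varepsilon)\cap\mathcal V_{\varepsilon'}(q,B')$. Here $\varepsilon'=\varepsilon$, or $\varepsilon'$ is some positive number in the local case. This class contains $\mathcal C(\min\{\varepsilon,\varepsilon'\})$, which again contradicts maximality.

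(ii) A trap of type (T1) needs at most $K$ models, and $K\le(N-1)(K-1)+1$. A trap of type (T2) needs $q$ and one model for each pair of the nonempty set $\partial B$. If $S(B)=S$, every member of $\mathcal V_\varepsilon(q,B)$ would be communicating and would have no unsafe pair. Hence $|S(B)|\le N-1$, and $|\partial B|\le(N-1)(K-1)$.

(iii) Put $k=NK-|Y|$. We show by induction on $k$ that if $Y$ is not $\varepsilon$-viable for $\mathcal C$, then it is not $\varepsilon$-viable for some subclass with at most $(k+1)!$ members.

A failure of (V1) needs one model. A failure of (V2) or (V3) means that each of at most $k$ candidate enlargements is nonviable for the indicated subclass. Take the union of the finite classes supplied by induction, and add $q$ in the case of (V3). The same condition fails for this union, which has at most $1+k\cdot k!\le(k+1)!$ members. Applying this to the $K$ singletons at the initial state proves (iii). ∎

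## Proof of Lemma 3.1

Fix the true model $q$, and write $\psi(j)=\psi(j,q)$. The positive constants $c$, $C$ and $C_1$ depend only on $q,r,N,K$. The constant $C$ may change from line to line.

*Step 1: the true model is retained.* Let $G$ be the event that $q\in\mathcal C$ at all times. The exit rule almost surely retains $q$. In the $1$-viable case so does every $\mathcal R$, and $P(G^c)=0$.

In any trial, $M(z,j)-M(z)q(j|z)$ is a sum of $L_k$ martingale differences, each confined to an interval of length one. By the Azuma–Hoeffding inequality, the conditional probability that $q$ violates (1) is at most
$$2N^2Ke^{-2\beta_k^2L_k}\le(2N^2K)^{-1}t_k^{-2}. \tag{4}$$
Summing over trials and epochs gives $P(G^c)\le\sum_{k\ge1}t_k^{-2}\le1/(2n)$ in the remaining cases.

By (V1), only safe pairs are used on $G$. The process $\psi(X_t)$, stopped when an unsafe pair is first chosen, is a martingale with values in $[0,1]$. Thus $E\,\psi(X_t)\ge\psi(i)-P(G^c)$, and
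$$R_T\le T\,P(G^c)+E\sum_{t<T}\big(\psi(X_t)-r(Z_t)\big). \tag{5}$$

*Step 2: typical trials.* Call a trial of epoch $k$ *typical* if $q$ satisfies (1) and one of the following occurs:

- the exit rule is invoked during the trial;
- for some end component $B$ of $q$ that is terminal in $Y$, the second half of the trial uses only pairs of $B$, and uses each of them at least $cL_k$ times.

For fixed $Y$, the uniform chain leaves $S(Y)$ or enters a terminal component within $L_k$ steps, except with probability exponentially small in $L_k$. Inside such a component, any given pair is used during the next $N$ steps with conditional probability at least $(\kappa(q)/K)^N$. Its count therefore stochastically dominates a binomial variable with $\lfloor L_k/N\rfloor$ trials and this success probability.

There are finitely many sets $Y$. Together with (4), this shows that for sufficiently small $c$,
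$$P(\text{epoch }k\text{ contains an atypical trial})\le C\big(t_k^{-2}+e^{-cL_k}\big). \tag{6}$$

*Step 3: correct exploitation.* Call an exploitation phase *correct* if it starts in a nondeficient end component $B$ of $q$ and follows an optimal stationary policy of $(B,q)$. This property is determined at the start of the phase.

Suppose that the last trial of epoch $k$ is typical. It does not change $Y$, so the second alternative of Step 2 holds. Then $\hat B=B$, the phase starts in $S(B)$, and $|\hat q-q|\le\beta_k/c$ entrywise on $B$. Transitions of probability zero almost surely do not occur. So, when $\beta_k$ is below a threshold depending only on $q$, the laws $\hat q$ and $q$ have the same set of positive entries on $B$. By Lemma 1.1(ii), after lowering the threshold, $\hat f$ is then optimal for $(B,q)$.

In the $1$-viable case, equality of these sets gives $\mathcal R\subset\mathcal V_1(q,B)$. In the other cases, every $p\in\mathcal R$ is within $2\beta_k/c$ of $q$ on $B$. Hence $\mathcal R\subset\mathcal V_\varepsilon(q,B)$ once $2\beta_k/c\le\varepsilon\kappa(q)$.

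All these requirements, and also $e^{-cL_k}\le t_k^{-2}$, follow from
$$\varepsilon^2\omega(t_{k-1})\ge C_1 \tag{7}$$
for a suitable $C_1$.

Consider the $\varepsilon$-viable case with $0<\varepsilon\le1$, and suppose that (7) holds and $q\in\mathcal C$. If $B$ were deficient, (V3) would supply a pair that the trial could add to $Y$. No pair was added, so $B$ is not deficient and the phase is correct.

*Step 4: the regret.* Let $T\ge n$. Epoch $k$ begins before time $T$ only if $t_{k-1}\le T$. For these epochs,
$$\sum_k\log t_k\le4\log T,\qquad L_k\le C\,\omega(T)\log t_k .$$
So the trials contribute at most $C\omega(T)\log T$ to the sum in (5). By Lemma 1.1(ii), each correct phase contributes at most $C$ in conditional expectation, even if it is cut off at time $T$.

Let $W_T\le T$ be the number of steps before $T$ spent in incorrect phases. We obtain
$$R_T\le C\omega(T)\log T+2T\,P(G^c)+E(W_T1_G). \tag{8}$$

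In the $\varepsilon$-viable case, Step 3 and (6) show that an epoch satisfying (7) contributes at most $t_k\cdot Ct_k^{-2}$ to the last term. These contributions have a sum bounded uniformly in $n$.

For (i), only finitely many epochs violate (7), and $P(G^c)=0$. For (ii), the hypothesis with $C(q)\ge C_1$ gives (7) for every $k\ge1$, and $2P(G^c)\le1/n$.

For (iii), (6) and the Borel–Cantelli lemma show that almost surely all late trials are typical. The class $\mathcal C$ changes only when $Y$ grows, so $(Y,\mathcal C)$ is eventually constant. On $G$, apply (V3) to this final pair and to $q$. Choose $\varepsilon\in(0,1)$ below the radii it provides for the finitely many deficient terminal components. With this $\varepsilon$, the argument of Step 3 shows that all late phases are correct.

Thus $\sup_TW_T<\infty$ almost surely on $G$. By bounded convergence, $E(W_T1_G)=o(T)$. Now (8) gives $\limsup_TR_T/T\le1/n$. ∎

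## Proof of Theorem 3.2

(i) Given an asymptotic sequence $\{\pi^n\}$, put
$$\mathcal D_m=\{q\in\mathcal D:\ \psi(i,q)-\psi(i,q|\pi^n)\le\eta(q)\text{ for all }n\ge m\}.$$
These classes increase to $\mathcal D$ because $\eta(q)>0$. By Lemma 2.2 applied to $\pi^m$, each is locally viable from $i$.

Conversely, suppose that locally viable classes $\mathcal D_n$ increase to $\mathcal D$. For $n\ge2$, let $\pi^n$ be the algorithm with inputs $n$ and $\mathcal D_n$. Each $q\in\mathcal D$ lies in $\mathcal D_n$ for large $n$, and then Lemma 3.1(iii) gives $\psi(i,q|\pi^n)\ge\psi(i,q)-1/n$.

(ii) If an asymptotic sequence exists, every finite subclass lies in one of the classes $\mathcal D_m$ above. It is therefore locally viable, and hence $0$-viable, from $i$. By Theorem 2.1(iii), $\mathcal D$ itself is $0$-viable from $i$.

Conversely, let $\mathcal D$ be $0$-viable from $i$, and write it as the union of increasing compact sets $\mathcal K_m$. By Lemma 2.3, the compact class $\mathcal K_m\cap\mathbb Q_m$ is $\varepsilon_m$-viable from $i$ for some $\varepsilon_m\in(0,1)$. Choose $m(n)\to\infty$ so slowly that $\varepsilon_{m(n)}^2\omega(n)\to\infty$.

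Let $\pi^n$ be the algorithm with inputs $n$ and $\mathcal K_{m(n)}\cap\mathbb Q_{m(n)}$, run with $\varepsilon_{m(n)}$-viability. For each $q\in\mathcal D$, the hypotheses of Lemma 3.1(ii) hold for all large $n$. This gives (2). Dividing by $T$ and letting $T\to\infty$ shows that $\{\pi^n\}$ is an asymptotic sequence. ∎
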